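# Simulating Risk Measures with Minimal Storage

Claude

*Autonomous unpublished manuscript*

Value-at-risk and expected shortfall are usually simulated by storing and sorting all $n$ samples, and the classical way to save storage with dependent samples may inflate the variance. We determine how much storage is needed to avoid this inflation, for one-pass algorithms that know $n$, have a free clock, and keep one of $S$ states between samples. The samples are stationary and geometrically $\alpha$-mixing, with a density that is positive and continuous at the quantile and, for expected shortfall, with more than two moments. Either risk measure can be simulated with the first-order error of sorting, in all such models, if and only if $S/\sqrt n\to\infty$. Over classes with uniform regularity constants, the minimax relative root mean square error has order $n^{-1/2}+S^{-1}$. For independent samples, merely deciding whether value-at-risk breaches a limit, with a probability margin $\Delta$, requires $nS$ to be at least of order $\Delta^{-3}$. This bound is attained when $\Delta^{-\gamma}\le S\le\Delta^{-1}$ for a fixed $\gamma>0$.

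*Key words*: relative errors, geometric $\alpha$-mixing, finite memory, variance inflation, coin problem.

## 1. Introduction

The value-at-risk (VaR) and expected shortfall (ES) of a large portfolio seldom have closed forms. They are computed by simulation, often from one long dependent run. Jiang and Kou proved that sorting $n$ geometrically $\alpha$-mixing samples gives relative errors of order $n^{-1/2}$, and they identified the constants.

Sorting keeps the whole run. The maximum transformation of Heidelberger and Lewis (1984) keeps less, but it may inflate the variance. Table 3 of Jiang and Kou contrasts the two methods in these terms. This raises the question of how much accuracy any method must give up in exchange for storage.

This paper shows that nothing is lost to first order until the storage falls to about $\frac12\log_2 n$ bits, which is the length of the answer itself.

### 1.1. Model Settings and Contribution

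The first setting concerns the samples. They form a stationary, geometrically $\alpha$-mixing sequence $L_1,\dots,L_n$, and the level $p\in(0,1)$ is fixed. Appendix A lists the conditions.

The second concerns storage. An *$S$-state algorithm* starts from a fixed state $M_0$ and computes
$$M_i=g_i(M_{i-1},L_i,U_i)\in\{1,\dots,S\},\qquad i=1,\dots,n.$$
The $U_i$ are independent uniform variables on $[0,1)$, independent of the samples. The output is a function of $M_n$. The maps may depend on $i$ and $n$, so we charge for everything remembered about the data but not for the clock. This is the time-varying memory of Cover (1969), also known as a read-once branching program. When many portfolios are tracked in one run, they share the clock and each needs $\log_2S$ bits.

The third concerns accuracy. The relative error $RE(\hat\theta)=\sqrt{\mathrm{var}(\hat\theta)}/|E\hat\theta|$ vanishes for a nonzero constant output, so lower bounds must include the bias. We therefore also use
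$$\mathrm{err}(\hat\theta)=\|\hat\theta/\theta-1\|_2 .$$

The paper makes three contributions.

1. Variance inflation can be avoided in all these models exactly when $S/\sqrt n\to\infty$ (Theorem 1). The algorithm needs no knowledge of the mixing rate, the density or the range of the losses.
2. The minimax error over a uniform class has order $n^{-1/2}+S^{-1}$, with no logarithmic factor (Theorem 2).
3. Order $\sqrt n$ states are needed even to distinguish two known i.i.d. models whose log-likelihood ratio is $O(n^{-1/2})$ (Theorem 3). This yields the sharp trade-off between samples and states for checking a VaR limit, when the number of states is polynomial in the inverse margin (Theorem 4).

### 1.2. Literature Review

Table 1 summarizes the simulation methods. Stochastic approximation attains the variance of sorting with a few real registers (Tierney 1983; Bardou, Frikha and Pagès 2009). Its estimate moves in steps of order $1/n$, so a direct fixed-point implementation has at least order $n$ states. The streaming algorithms of Munro and Paterson (1980), McGregor and Valiant (2012), and Karnin, Lang and Liberty (2016) control the rank error, and they keep whole samples and counters.

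**Table 1. Storage and variance in simulating risk measures**

| Method | Samples | Storage | Variance |
|---|---|---|---|
| Sorting (Jiang and Kou) | mixing | $n$ samples | benchmark |
| Heidelberger and Lewis (1984) | dependent | a fraction of the samples | may be inflated |
| Tierney (1983), Bardou et al. (2009) | i.i.d. | a few real registers | not inflated |
| This paper | mixing | $\frac12\log_2n$ bits plus any divergent term | not inflated |

Finite-memory estimation has also been studied for a coin's bias. Without a clock, the best long-run mean square error has order $1/S$ rather than $1/S^2$ (Leighton and Rivest 1986; Jain and Tyagi 2018). Theorem 2 shows that a clock removes this loss for VaR and ES while keeping the optimal order of sample size. Hayashi and Tan (2018) compress a parametric sample to about $\frac12\log_2n$ bits per parameter, using an encoder that sees the whole sample. Wu, Wang and Deng (2026) study working memory for streaming mean estimation with a public clock.

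The closest lower bounds concern the coin problem, which is to find the sign of a bias $\Delta$ from $n$ flips. Braverman, Garg and Woodruff (2020) showed that $\Omega(\log n)$ bits are needed when $\Delta\asymp n^{-1/2}$. Braverman, Garg and Zamir (2021) located the transition from logarithmically to polynomially many states at $\Delta=n^{-1/3}$, and determined the number of bits up to a constant factor. Theorem 4 determines the number of states up to a constant factor in the polynomial range. We know of no earlier proof of this sharper form. Its key inequality adapts the argument of Paterson et al. (2009) on the maximum overhang of a stack of blocks.

The algorithm borrows several devices:

- reading the last digit first, from phase estimation (Kitaev 1995);
- telescoping sums, from multilevel Monte Carlo (Giles 2008);
- recovering a number from its residue and a rough estimate, as in Wyner and Ziv (1976);
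- nonrestoring division, from computer arithmetic.

Our use of the clock to avoid multiplying state counts is close to the stack-free recursion of Braverman, Garg and Zamir (2021).

Section 2 states the main results and Section 3 gives the algorithm. Section 4 treats limit checking. All proofs are in the E-Companion.

## 2. Analysis of Storage

Let $L$ be a profit with distribution function $F$. Its VaR and ES are
$$v=\inf\{x:F(x)\ge p\},\qquad c=v-\tfrac1pE(v-L)^+ .$$
Let $\sigma_v^2$ and $\sigma_c^2$ be the long-run variances of $1_{\{L_i\le v\}}$ and $(v-L_i)^+$. Let $f$ be the density near $v$, and put
$$\kappa_v=\frac{\sigma_v}{|v|f(v)},\qquad \kappa_c=\frac{\sigma_c}{|c|p}.$$
Under conditions slightly stronger than ours, Theorem 1 of Jiang and Kou gives $\sqrt n\,RE\to\kappa_v$ and $\sqrt n\,RE\to\kappa_c$ for the two sorted estimators.

### 2.1. The Threshold for Variance Inflation

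**THEOREM 1.** *Let $S_n$ be positive integers.*

*(1) If $S_n/\sqrt n\to\infty$, there are $S_n$-state algorithms $\tilde v_n$ and $\tilde c_n$, depending only on $n$, $S_n$ and $p$, with the following properties. Under Assumptions A and B,*
$$\Big\|\tilde v_n-v+\frac1{nf(v)}\sum_{i=1}^n\big(1_{\{L_i\le v\}}-p\big)\Big\|_2=o(n^{-1/2}).\tag{1}$$
*Under Assumptions A, B and C,*
$$\Big\|\tilde c_n-v+\frac1{np}\sum_{i=1}^n(v-L_i)^+\Big\|_2=o(n^{-1/2}).\tag{2}$$
*Hence $\sqrt n\,RE$ and $\sqrt n\,\mathrm{err}$ both tend to $\kappa_v$ for $\tilde v_n$, and to $\kappa_c$ for $\tilde c_n$. The algorithm $\tilde v_n$ is deterministic.*

*(2) Suppose $\liminf S_n/\sqrt n<\infty$. For any $S_n$-state algorithms $\hat v_n$ and any $D>0$, there is an i.i.d. uniform model satisfying Assumptions A, B and C for which $\limsup\sqrt n\,\mathrm{err}(\hat v_n)\ge D\kappa_v$. The same holds for ES.*

*Proof.* See EC.2. □

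**THEOREM 2.** *Let $\mathcal P$ be the class of models satisfying Assumption U with fixed constants, where $\Lambda\ge27/(p(1-p))$. For either risk measure and all $n,S\ge1$,*
$$C^{-1}\Big(\frac1{\sqrt n}+\frac1S\Big)\le\inf_{\hat\theta}\sup_{\mathcal P}\mathrm{err}(\hat\theta)\le C\Big(\frac1{\sqrt n}+\frac1S\Big).$$
*The infimum is over $S$-state algorithms, and $C$ depends only on $p$ and the constants of $\mathcal P$.*

*Proof.* See EC.2. □

### 2.2. A Lower Bound for Two Known Models

The dependence on $S$ in these lower bounds comes from counting possible outputs. The next theorem shows that the order $\sqrt n$ persists when one bit of output would be enough.

**THEOREM 3.** *(1) Let $e^{-\Delta}\le dF_1/dF_0\le e^{\Delta}$. Run an $S$-state algorithm on $n$ i.i.d. samples from $F_0$ or from $F_1$. The total variation distance between the two laws of its final state is at most*
$$\Delta\,(4nS/3)^{1/3}.\tag{3}$$

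*(2) For all $n$ and $S$ there are two i.i.d. models on $[-2,-1]$, with linear densities between $1/2$ and $3/2$, such that every $S$-state algorithm has $\mathrm{err}\ge C^{-1}(nS)^{-1/3}$ in one of them. This holds for both risk measures, and $C$ depends only on $p$.*

*Proof.* See EC.3. □

Thus, when $S$ is below $\sqrt n$, the mean square error exceeds $1/n$ by a factor of order at least $(\sqrt n/S)^{2/3}$, even if the two models are known in advance.

## 3. Monte Carlo with the Last Digit First

The number of samples below a point $x$ can take $n+1$ values, but it fluctuates only by about $\sqrt n$. Its residue modulo a large multiple of $\sqrt n$ gives the last significant digit of $F(x)$. Only this digit needs the whole run. The leading digits can be found afterwards from short blocks.

The difficulty is that $x$ must be close to $v$, and remembering $x$ multiplies the number of states. We therefore telescope over the binary digits of $x$ and erase each digit after use. The terms that require many digits have small variance and are cheap to estimate. The point $x$ is located again whenever it is needed.

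The following lemma lets short routines exchange states for samples.

**LEMMA 1.** *Divide the possible input states of a step into $A$ classes. Suppose each class has a routine with at most $W$ states, which starts from a state determined by the input, reads $T$ consecutive samples and produces an output state. Suppose $W$ and the numbers of input and output states are each at most $B$. Then the step can be run with $3B$ states on at most $T(1+2AW/B)$ samples, and on exactly $T$ samples if $AW\le B$. The block read by each class is fixed in advance.*

*Proof.* See EC.1. □

Write $\langle a\rangle$ for the largest number $2^m\le a$ with $m\in\mathbb Z$. Let $K\le\log n$ be a large power of two, and put
$$\eta=\langle n^{-1/2}/K\rangle,\qquad P_j=2^jK^3\eta,\qquad 2^{k_0}=K^{20},\qquad B=\lfloor K^{32}\sqrt n\rfloor .$$
Table 2 defines a function $h$, precisions $w_j$ and an index $J$. Let $H(x)=Eh(x,L)$.

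**Table 2. Parameters**

| | $h(x,L)$ | $w_j$ | $P_J$ |
|---|---|---|---|
| VaR | $1_{\{L\le x\}}$ | $w=\langle n^{-0.29}\rangle$ | $\langle n^{-0.32}\rangle$ |
| ES | $x-(x-L)^+/p$ | $\langle(2^j\eta)^{1/2}\rangle$ | $\langle n^{-0.05}\rangle$ |

The block lengths are
$$T_{j,k}=\langle n2^{-7j/4-3k/4}\rangle\quad(k>k_0),\qquad T_{j,k_0}=\langle nK^{-2}2^{-7j/4}\rangle\quad(j\ge1).$$
The *main block* has length $T_{0,k_0}$, the largest multiple of $1/P_0$ not exceeding $n(1-1/K)$.

We use three operations on a block of $T$ samples.

- The *average of $g$* is the average of $\lfloor Kg(L_i)+U_i\rfloor/K$. This rounding is unbiased and leaves integers unchanged.
- The *clipped average* first clips $g$ to $[-\sqrt T,\sqrt T]$.
- The *short count at $x$ with width $d$* counts the samples $L_i\le x$ modulo $m=\lceil KTd\rceil$. It takes the representative in $[Tp-m/2,Tp+m/2)$ and divides it by $T$.

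**Algorithm of Monte Carlo with the last digit first**

**I. Digit step.** For $j=0,\dots,J$, do the following.

*Sub-step 1 (locate).* Set $x=0$. For each $d=K,K/2,\dots,2w_j$, perform this test twice: take a short count at $x$ with width $d$ and $T=\lceil n^{0.01}d^{-2}\rceil$, then move $x$ down by $d/2$ if the result is at least $p$, and up by $d/2$ otherwise.

For VaR, call the point found at $j=0$ by the name $x^*$, and retain its *tag* $x^*/w\bmod 9$. In later calls, replace $x$ by the unique point of $w\mathbb Z$ within $4w$ of $x$ that has this tag.

*Sub-step 2 (telescope).* Write $x_k=2^{-k}\lfloor2^kx\rfloor$ and set $a=0$. Let $k$ decrease from $\log_2(1/w_j)$ to $k_0$.

- If $k>k_0$, add to $a$ the average of $h(x_k,\cdot)-h(x_{k-1},\cdot)$ over $T_{j,k}$ samples, and overwrite $x_k$ by $x_{k-1}$.
- If $k=k_0$, add the clipped average of $h(x_{k_0},\cdot)$ over $T_{j,k_0}$ samples, and erase $x_{k_0}$.

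After each addition, round $a$ down to a multiple of $2^{j-\lceil k/20\rceil}\eta$. Let $\theta_j$ be the final $a$, rounded down to a multiple of $\eta$. The algorithm stores $a$ only modulo $P_j$, and each running sum only modulo $T_{j,k}P_j$. It thus obtains $\theta_j\bmod P_j$.

*Sub-step 3 (extend).* Put $\hat\theta_0=\theta_0$ and, for $j\ge1$,
$$\hat\theta_j=\text{the point of }\hat\theta_{j-1}+P_{j-1}\mathbb Z\text{ nearest to }\theta_j,\tag{4}$$
with ties broken upward. Store $\hat\theta_j\bmod P_j$. It is determined by $\hat\theta_{j-1}\bmod P_{j-1}$ and $\theta_j\bmod P_j$.

**II. Lifting step.** Repeat Sub-step 1 with $j=J$.

- For VaR, let $\theta_{J+1}$ be a short count at $x$ with width $w$ and $T=\lceil n^{0.65}\rceil$.
- For ES, let $\theta_{J+1}$ be the clipped average of $h(x,\cdot)$ over $\lceil n^{0.11}\rceil$ samples, with the sum stored in full.

Formula (4) now gives the whole number $\hat\theta=\hat\theta_{J+1}$. For ES, output $\hat\theta$ clipped to $[-K,K]$. For VaR, keep $(x,\hat\theta)$.

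**III. Inversion step (VaR only).** Put $T=\lceil n^{0.74}\rceil$ and $y=\lfloor T(\hat\theta-p)\rfloor$. For $d=4w,2w,\dots,2\eta$:

1. Set $x'=x-d/2$ if $y\ge0$, and $x'=x+d/2$ otherwise.
2. For each of $T$ samples, add $1_{\{L_i\le x'\}}-1_{\{L_i\le x\}}$ to $y$, keeping $y$ clipped to the integers in $[-KTd,KTd]$.
3. Replace $x$ by $x'$.

Output $x$.

Every count and average in I and II is run through Lemma 1, with one class for each stored state. Step III is run through Lemma 1 as a whole, with one class for each initial $x$. Unused samples are ignored.

## 4. Application: Checking a VaR Limit

Often one only needs to know whether $v\le\ell$ for a given limit $\ell$, or equivalently whether $F(\ell)\ge p$. Let $n^*(\Delta,S)$ be the least $n$ for which some $S$-state algorithm decides this with error probability at most $1/3$, in every i.i.d. model with $|F(\ell)-p|\ge\Delta$.

**THEOREM 4.** *Fix $p$ and $\gamma\in(0,1]$. For all sufficiently small $\Delta$ and all $S\ge\Delta^{-\gamma}$,*
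$$n^*(\Delta,S)\asymp\frac1{\Delta^2}+\frac1{S\Delta^3},$$
*with constants depending only on $p$ and $\gamma$. The lower bound holds for every $S$.*

*Proof.* See EC.3. □

The same proof applies to coin flips with success probability $p\pm\Delta$. Taking $\Delta\asymp n^{-1/2}$ and comparing with Theorem 2, checking one limit and estimating VaR in full need the same order of states.

## 5. Conclusion

For geometrically mixing samples under the conditions of Appendix A, VaR and ES can each be simulated with the first-order accuracy of sorting in $\frac12\log_2n$ bits plus any divergent term. No smaller storage works in all these models.

These results concern what is possible in principle. The level $p$ is fixed, $n$ is known, the clock is free, and the constants in Section 3 are large. Finding a practical algorithm near the threshold remains open.

## Appendix A: Regularity Conditions

Let $\alpha(k)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over all $i$, all $E\in\sigma(L_j:j\le i)$ and all $E'\in\sigma(L_j:j\ge i+k)$.

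1. **Assumption A.** The sequence is strictly stationary, and $\alpha(k)\le c_\alpha\rho^k$ for some $c_\alpha>0$ and $\rho\in(0,1)$.
2. **Assumption B.** We have $v<0$, and $F$ has a density $f$ near $v$ that is positive and continuous at $v$.
3. **Assumption C.** $E|L|^{2+\delta}<\infty$ for some $\delta\in(0,1]$.
4. **Assumption U** (with constants $c_\alpha,\rho,\delta\in(0,1]$ and $\Lambda\ge1$). Assumption A holds, $-\Lambda\le v\le-1/\Lambda$, and $F$ has a density with $1/\Lambda\le f\le\Lambda$ on $[v-1/\Lambda,v+1/\Lambda]$. For ES we also require $E|L|^{2+\delta}\le\Lambda$.

Assumptions A and B, together with C for ES, imply U for suitable constants.

## References

Bardou, O., Frikha, N. and Pagès, G. 2009. Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods Appl.* **15** 173–210.

Braverman, M., Garg, S. and Woodruff, D. P. 2020. The coin problem with applications to data streams. *Proc. FOCS*.

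Braverman, M., Garg, S. and Zamir, O. 2021. Tight space complexity of the coin problem. *Proc. FOCS*.

Cover, T. M. 1969. Hypothesis testing with finite statistics. *Ann. Math. Statist.* **40** 828–835.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* **56** 607–617.

Hayashi, M. and Tan, V. Y. F. 2018. Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory* **64** 875–888.

Heidelberger, P. and Lewis, P. A. W. 1984. Quantile estimation in dependent sequences. *Operations Research* **32** 185–209.

Jain, A. and Tyagi, H. 2018. Effective memory shrinkage in estimation. *Proc. ISIT*.

Jiang, W. and Kou, S. Simulating risk measures with estimated relative errors. Working paper, National University of Singapore.

Karnin, Z., Lang, K. and Liberty, E. 2016. Optimal quantile approximation in streams. *Proc. FOCS*.

Kitaev, A. Yu. 1995. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

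Leighton, F. T. and Rivest, R. L. 1986. Estimating a probability using finite memory. *IEEE Trans. Inform. Theory* **32** 733–742.

McGregor, A. and Valiant, P. 2012. The shifting sands algorithm. *Proc. SODA*.

Munro, J. I. and Paterson, M. S. 1980. Selection and sorting with limited storage. *Theoret. Comput. Sci.* **12** 315–323.

Paterson, M., Peres, Y., Thorup, M., Winkler, P. and Zwick, U. 2009. Maximum overhang. *Amer. Math. Monthly* **116** 763–787.

Rio, E. 2017. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Tierney, L. 1983. A space-efficient recursive procedure for estimating a quantile of an unknown distribution. *SIAM J. Sci. Statist. Comput.* **4** 706–711.

Wu, Z., Wang, Z. and Deng, M. 2026. The cost of working memory in streaming mean estimation. arXiv:2610.39540.

Wyner, A. D. and Ziv, J. 1976. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory* **22** 1–10.

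---

# E-Companion

Since $K\le\log n$, every fixed power of $K$ is $n^{o(1)}$. Requiring $K$ to be large also makes $n$ large.

## EC.1. Proof of Lemma 1 and the Cost of the Algorithm

*Proof of Lemma 1.* Form groups of $\lfloor B/W\rfloor\ge B/(2W)$ classes, and give each group its own block of $T$ samples. Before the block of its group, the algorithm holds its input. During that block, it holds the index of its class within the group and the state of the routine; the clock identifies the group. Afterwards it holds its output. Each of these three modes needs at most $B$ states. □

**LEMMA 2.** *If $K$ exceeds an absolute constant, the algorithm uses at most $K^{33}\sqrt n$ states and at most $n$ samples on every input.*

*Proof.* For both risk measures and $j\le J$, Table 2 gives
$$1/w_j\le n^{0.29+o(1)},\qquad 2^j/w_j\le n^{0.475+o(1)},\qquad w_j<2^{-k_0}.\tag{ec.1}$$

Consider step $(j,k)$ of Sub-step 2. The stored state consists of the tag, a residue with at most $2^jK^3$ values, a point $x_k\in[-3K,3K]$, and an accumulator with $O(K^32^{k/20})$ values. The number of stored states is therefore
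$$A_{j,k}=O(K^72^{j+1.05k})\le n^{0.49}.\tag{ec.2}$$
The running sum has $W_{j,k}=KT_{j,k}P_j\le K^3\sqrt n$ states. This number is an integer by definition for the main block. For the other blocks it is a power of two, and it is at least one by (ec.1).

For the main block, $AW=O(K^{31}\sqrt n)\le B$, so it takes exactly $T_{0,k_0}$ samples. For the other blocks,
$$A_{j,k}W_{j,k}T_{j,k}=\begin{cases}O(K^{10}n^{3/2}2^{-1.5j-0.45k}),&k>k_0,\\ O(K^{27}n^{3/2}2^{-1.5j}),&k=k_0,\ j\ge1.\end{cases}$$
Their lengths sum to $O(n/K^2)$. By Lemma 1, they take $O(n/K^2)$ samples in total.

There are $O(\log^2n)$ remaining steps. Up to factors $n^{o(1)}$, their parameters are bounded as follows.

| Step | $A$ | $W$ | $T$ |
|---|---|---|---|
| One test in Sub-step 1 | $n^{0.475}$ | $n^{0.30}$ | $n^{0.59}$ |
| Lifting, VaR | $n^{0.47}$ | $n^{0.36}$ | $n^{0.65}$ |
| Lifting, ES | $n^{0.475}$ | $n^{0.165}$ | $n^{0.11}$ |
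| Inversion | $n^{0.29}$ | $n^{0.45}$ | $n^{0.74}$ |

For the last row, fix the initial $x$. In round $d$ there are at most $8w/d$ pairs $(x,x')$ and $O(KTd)$ values of $y$, so $W=O(KTw)$.

The VaR lifting step always gives $\hat\theta\in\eta\mathbb Z$ with $|\hat\theta-p|\le2Kw$. It therefore has $O((K/w)(Kw/\eta))=O(K^3\sqrt n)$ outputs. The final estimates take $O(K^2\sqrt n)$ values. All other input and output sets have at most $n^{0.49}$ elements.

So Lemma 1 applies throughout. In every row $AWT\le n^{1.48+o(1)}$, and these steps together take $n^{0.98+o(1)}$ samples. The total outside the main block is $O(n/K^2)\le n/K$, and the number of states is $3B\le K^{33}\sqrt n$. □

## EC.2. Proofs of Theorems 1 and 2

Below, $C$ depends only on $p$, the constants in Assumption U and the exponents in use. Adjoining the independent $U_i$ to the samples preserves Assumption A.

**LEMMA 3.** *Let $X_i=g(L_i,U_i)$, with $\|X_1\|_q\le s$ for some $q>2$. Then*
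$$\Big\|\frac1T\sum_{i=1}^T(X_i-EX_i)\Big\|_r\le\frac{Cs}{\sqrt T}$$
*for $r=2$. If also $\|X_1\|_\infty\le s\sqrt T$, the bound holds for every even $r$.*

*Proof.* Let $Q$ be the inverse of the tail function of $|X_1-EX_1|$, and let $\lambda(u)=1+\log(1/u)$. Under geometric mixing, Corollary 1.1 and Theorem 2.2 of Rio (2017) give, for even $r$,
$$E\Big|\sum_{i=1}^T(X_i-EX_i)\Big|^r\le C\Big(T\int_0^1\lambda Q^2\Big)^{r/2}+CT\int_0^1\lambda^{r-1}Q^r .$$
Hölder's inequality gives $\int\lambda^{r-1}Q^2\le Cs^2$. For $r>2$, use also $Q^{r-2}\le(2s\sqrt T)^{r-2}$. □

Put
$$Z_n=\frac1n\sum_{i=1}^n\big(h(v,L_i)-H(v)\big),\qquad\omega(t)=\sup_{|x-v|\le t}|f(x)-f(v)| .$$

**THEOREM 5.** *Under Assumption U there is $K_0$, depending only on $p$ and the constants in U, such that for $K_0\le K\le\log n$ the outputs satisfy*
$$\|\tilde c-c-Z_n\|_2\le C(Kn)^{-1/2},$$
$$\|\tilde v-v+Z_n/f(v)\|_2\le Cn^{-1/2}\big(K^{-1/2}+\omega(\Lambda n^{-0.32})\big).$$

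*Proof.* Assumption U gives, for all $x$,
$$\Lambda^{-1}\min(|x-v|,\Lambda^{-1})\le|F(x)-p|\le\Lambda|x-v| .\tag{ec.3}$$
For ES we have $H(v)=c$ and $H'=1-F/p$ almost everywhere, so
$$|H(x)-c|\le C(x-v)^2.\tag{ec.4}$$
For $|x-v|\le1$, clipping $h(x,\cdot)$ at $\sqrt T$ changes its mean by at most $CT^{-(1+\delta)/2}$. We proceed in five steps.

*Step 1: a good event.* Let $G$ be the event that the following hold for every block of consecutive samples, of any length $T$, and all $x,x'\in\eta\mathbb Z\cap[-3K,3K]$.

- (i) The average of $1_{\{L\le x\}}$ is within $n^{0.001}T^{-1/2}$ of $F(x)$.
- (ii) For VaR: if $T\ge n^{0.74}$ and $x,x'$ are within $6w$ of $v$, the average of $1_{\{L\le x'\}}-1_{\{L\le x\}}$ is within $n^{-0.507}$ of its mean.
- (iii) For ES: if $|x-v|\le1$, the clipped average of $h(x,\cdot)$ is within $n^{0.001}T^{-1/2}$ of $H(x)$.

Apply Lemma 3 with $s=C$ in (i) and (iii). In (ii) take $q=2.1$ and $s=Cw^{1/2.1}\le Cn^{-0.138}$. There are polynomially many conditions, so Markov's inequality with large $r$ gives
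$$P(G^c)\le C_Dn^{-D}\quad\text{for every }D.\tag{ec.5}$$

On $G$, we claim that $|x-v|\le2d$ at the start of round $d$ of Sub-step 1. This holds for $d=K$. While it holds, (i) and (ec.3) put the true count within $(2\Lambda+1)Td<m/2$ of $Tp$. The short count therefore equals the true empirical proportion, and its error is at most $n^{-0.004}d$.

By (ec.3), the move is toward $v$ whenever $|x-v|\ge d/2$. Each test thus leaves a distance of at most $\max(|x-v|-d/2,\,d)$. After two tests the distance is at most $d$, which proves the claim.

Every call of Sub-step 1 therefore ends with $|x-v|\le2w_j$. For VaR, any two results differ by at most $4w$, so the tag always restores $x^*$.

Define $\theta=F(x^*)$ for VaR and $\theta=c$ for ES.

*Step 2: the error of each digit.* Let $D_{j,k}$ be the average computed in step $(j,k)$ minus its target. The target is $H(x_k)-H(x_{k-1})$ if $k>k_0$, and $H(x_{k_0})$ if $k=k_0$. The targets sum to $H(x)$, and the rounding errors sum to at most $C2^j\eta$. With (ec.4), this gives on $G$
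$$\Big|\theta_j-\theta-\sum_kD_{j,k}\Big|\le C2^j\eta.\tag{ec.6}$$

The function and the block used in step $(j,k)$ depend on earlier samples. Both, however, are fixed by the stored state. On $G$ we may therefore bound $|D_{j,k}|$ by a maximum over at most $A_{j,k}$ deterministic choices, all with $|x_k-v|\le3\cdot2^{-k}$. In $L^{100}$ this costs a factor $A_{j,k}^{1/100}$.

For $k>k_0$ and each such choice, the summand satisfies $|g|\le1$ and $E|g|\le C2^{-k}$. Random rounding preserves both bounds. Also $T_{j,k}\ge2^k$ by (ec.1). Lemma 3 applies with $s=C2^{-k/2.1}$. Using (ec.2) and $K^7\le2^{0.35k}$, we get
$$\|D_{j,k}1_G\|_{100}\le CA_{j,k}^{1/100}\,2^{-k/2.1}\,T_{j,k}^{-1/2}\le Cn^{-1/2}2^{0.9j-0.08k}.\tag{ec.7}$$
For $k=k_0$ and $j\ge1$, Lemma 3 with $s=C$ and the bound on the clipping bias give
$$\|D_{j,k_0}1_G\|_{100}\le Cn^{-1/2}K^{1.28}2^{0.9j}.\tag{ec.8}$$

*Step 3: the main block.* This block is fixed, and on $G$ the point $x_{k_0}$ is one of at most seven fixed points. Lemma 3 gives $\|D_{0,k_0}1_G\|_{100}\le Cn^{-1/2}$.

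For each of these points, the clipped and rounded summand differs from $h(v,L_i)$ by at most $C/K$ in $L^q$, where $q=2+\delta/2$. Indeed, rounding contributes $1/K$, moving the point contributes at most $CK^{-20/q}$, and clipping contributes at most $Cn^{-\delta/(4q)}$. The block omits at most $2n/K$ samples, which lie in at most two intervals. The case $r=2$ of Lemma 3 and the bound on the clipping bias now give
$$\|(D_{0,k_0}-Z_n)1_G\|_2\le C(Kn)^{-1/2}.$$
Combining these bounds with (ec.6) and (ec.7),
$$\|(\theta_0-\theta)1_G\|_{100}\le Cn^{-1/2},\qquad\|(\theta_0-\theta-Z_n)1_G\|_2\le C(Kn)^{-1/2}.\tag{ec.9}$$

*Step 4: assembling the digits.* Call $j$ *bad* if $|\theta_j-\theta|>P_j/16$. We have $P_j\ge2^{j-1}K^2n^{-1/2}$, and the right side of (ec.6) is at most $P_j/32$. Markov's inequality and (ec.7)–(ec.9) give
$$P(G,\ j\text{ is bad})\le CK^{-72}2^{-10j},\qquad0\le j\le J.\tag{ec.10}$$

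On $G$, the index $J+1$ is not bad. For VaR, the short count is exact as in Step 1, and its error is at most $n^{-0.324}$. For ES, the error is at most $n^{-0.054}+CP_J/K^3$ by (iii) and (ec.4).

If no index is bad, then $|\theta_0-\theta_j|<P_{j-1}/2$ for every $j\ge1$, and (4) gives $\hat\theta=\theta_0$.

Otherwise let $i\le J$ be the last bad index. Then
$$|\hat\theta_{i+1}-\theta|\le P_i/2+P_i/8.$$
For $j\ge i+2$, it follows that $|\hat\theta_{i+1}-\theta_j|\le\frac7{16}P_{j-1}$. So (4) makes no further change, and $|\hat\theta-\theta|\le P_i$.

In both cases, on $G$,
$$|\hat\theta-\theta_0|\le\sum_{i=0}^J\big(P_i+|\theta_0-\theta|\big)1_{\{i\text{ is bad}\}} .$$
By Hölder's inequality, (ec.9) and (ec.10), the $L^2$ norm of the right side on $G$ is at most
$$Cn^{-1/2}\sum_{i\ge0}2^iK^2\cdot K^{-18}2^{-2.5i}.$$
Writing $\zeta=\hat\theta-\theta$, we conclude that
$$|\zeta|\le P_J\ \text{ on }G,\qquad\|(\zeta-Z_n)1_G\|_2\le C(Kn)^{-1/2}.\tag{ec.11}$$

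The outputs are bounded by $3K$, and $\|Z_n\|_{2+\delta}\le C$. By (ec.5) and Hölder's inequality, $G^c$ contributes $O(1/n)$ to both norms in the theorem. For ES the final clipping is inactive on $G$, so (ec.11) proves the first bound.

*Step 5: inversion.* Work on $G$, and let $v'$ solve $F(v')=p-\zeta$. Then $|v'-v|\le\Lambda P_J$, so $|x^*-v'|\le4w$. Put $\xi=n^{-0.505}$, which is $o(\eta)$. We show by induction that, at the start of round $d$,
$$|y/T-(F(x)-F(v'))|\le\xi,\qquad|x-v'|\le d+\Lambda\xi.\tag{ec.12}$$

All visited points lie within $6w$ of $v$. The first quantity is initially at most $1/T$. In the absence of clipping, (ii) shows that it grows by at most $n^{-0.507}$ in each of the $O(\log n)$ rounds.

If $|x-v'|>\Lambda\xi$, then $y$ has the sign of $x-v'$ and the move is toward $v'$. In this case, and also when $|x-v'|\le\Lambda\xi$, the new distance is at most $d/2+\Lambda\xi$.

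The bounds (ec.12) give $|y|\le T(\Lambda d+(\Lambda^2+1)\xi)<KTd$ at both ends of the round. Within a round $y$ is monotone, so clipping never occurs. This completes the induction and gives $|\tilde v-v'|\le2\eta$.

Finally, $-\zeta=\int_v^{v'}f$ implies
$$|v'-v+\zeta/f(v)|\le\Lambda^2\omega(\Lambda P_J)\,|\zeta| .$$
Together with (ec.11) and $\|Z_n\|_2\le Cn^{-1/2}$, this proves the second bound. □

*Proof of Theorem 1.* (1) Take $K=\langle\min(\log n,(S_n/\sqrt n)^{1/33})\rangle$, which tends to infinity. For the finitely many $n$ not covered by Lemma 2, output a constant. Lemma 2 gives the storage bound. Theorem 5 gives (1) and (2), because $\omega(t)\to0$ as $t\to0$.

The linear terms are centered, so both biases are $o(n^{-1/2})$. The limits of $RE$ and $\mathrm{err}$ follow from the definition of the long-run variances. For VaR every summand is an integer, so the $U_i$ play no role.

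(2) Suppose $S_n\le C_1\sqrt n$ along a subsequence. Consider the uniform laws on $[t-2,t-1]$ for $t\in[-R,0]$. Either risk measure equals $t$ plus a constant, while $|v|\kappa_v$ and $|c|\kappa_c$ do not depend on $t$.

An algorithm has at most $S_n$ outputs. So the set of $t$ whose risk measure lies within $D'n^{-1/2}$ of some output has measure at most $2C_1D'$. Take $R=4C_1D'$. The complementary sets have measure at least $R/2$, so some $t$ belongs to infinitely many of them. For this $t$, the root mean square error is at least $D'n^{-1/2}$ infinitely often. Since $D'$ is arbitrary, the claim follows. □

The remaining lower bounds use the densities
$$f_\tau(x)=1+\tau(2x+3),\qquad x\in[-2,-1],\quad0\le\tau\le1/2.$$
Here $F_\tau(u-2)=u-\tau u(1-u)$. The $u$-quantile of $f_\tau$ therefore exceeds that of $f_0$ by at least $\tau u(1-u)/2$. Since ES is the average of the quantiles below level $p$, both risk measures move by at least $\tau p(1-p)/4$.

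Suppose the two laws of an output are within $1/2$ in total variation. Integrate $(z-a)^2+(z-b)^2\ge(a-b)^2/2$ against the minimum of these laws. This gives
$$\max_{f_0,f_\tau}\mathrm{err}\ge\tau/C.\tag{ec.13}$$

*Proof of Theorem 2.* For the upper bound, fix a power of two $K\ge K_0$ that is large enough for Lemma 2. Let $n'=\min(n,\lfloor S^2K^{-66}\rfloor)$. If $n'\ge e^K$, run the algorithm on the first $n'$ samples. Theorem 5, with $\omega\le\Lambda$, gives $\mathrm{err}\le C/\sqrt{n'}$. Otherwise $n$ or $S$ is bounded, and the output $0$ suffices.

For the lower bound, the uniform laws on $[t-2,t-1]$ with $t\in[-1,0]$ belong to $\mathcal P$. One of them has its risk measure at distance at least $1/(2S)$ from every output.

The densities $f_0$ and $f_\tau$ with $\tau=n^{-1/2}/2$ also give models in $\mathcal P$. The Kullback–Leibler divergence of their $n$-fold products is at most $n\tau^2/3$. Pinsker's inequality and (ec.13) give the term $n^{-1/2}$. □

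## EC.3. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* (1) Choose the model $\Theta\in\{0,1\}$ by a fair coin, and let $Y_i=P(\Theta=1\mid M_i)$. Define the *potential* of a law $\nu$ on $[0,1]$ with mean $1/2$ by
$$\Phi(z)=\int|y-z|\,\nu(dy),\qquad0\le z\le1.$$
It is convex and 1-Lipschitz, with $\Phi(0)=\Phi(1)=1/2$. The law of $Y_0$ has potential $\Phi_0(z)=|z-1/2|$.

We pass from the law of $Y_{i-1}$ to that of $Y_i$ in two stages.

First, take the possible values of $M_{i-1}$ one at a time. Replace the corresponding atom by the conditional law of the posterior after $L_i$ is revealed. Call each replacement a *move*. The log-odds change by at most $\Delta$, and the logistic function has slope at most $1/4$. A move therefore preserves the mean and takes place in an interval $I\subset[0,1]$ of length at most $\Delta/2$. It leaves the potential unchanged outside the interior of $I$.

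Second, pass from $(M_{i-1},L_i,U_i)$ to $M_i$. By Jensen's inequality, this cannot increase the potential.

There are at most $nS$ moves in total. Let $V$ be the pointwise maximum of all potentials met so far. It is convex and 1-Lipschitz, equals $1/2$ at both endpoints, and changes only at moves.

A move changes $V$ to $\tilde V=V+g$, where $g\ge0$ vanishes outside the interior of $I$. Since $\tilde V$ is convex, integration by parts gives
$$\int(V')^2-\int(\tilde V')^2=\int(g')^2+2\int g\,d\tilde V'\ge\int(g')^2 .$$
If $z_I$ is the midpoint of $I$, then
$$\Big(\int g\Big)^2=\Big(\int_I(z-z_I)g'(z)\,dz\Big)^2\le\frac{|I|^3}{12}\int(g')^2\le\frac{\Delta^3}{96}\int(g')^2 .$$
Sum over the moves and apply the Cauchy–Schwarz inequality. For the final $V$ we obtain
$$\Big(\int_0^1(V-\Phi_0)\Big)^2\le\frac{nS\Delta^3}{96}\int_0^1\big(1-(V')^2\big).\tag{ec.14}$$

Put $\mu=V(1/2)\le1/2$. The function $V-\Phi_0$ is nonnegative and 2-Lipschitz, and it equals $\mu$ at $1/2$. Its integral is therefore at least $\mu^2/2$. Also $\int|V'|\ge1-2\mu$, so
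$$\int\big(1-(V')^2\big)\le2\int(1-|V'|)\le4\mu .$$
Substituting in (ec.14) gives $\mu^3\le nS\Delta^3/6$. The total variation distance equals $2E|Y_n-1/2|\le2\mu$, which proves (3).

(2) Take $f_0$ and $f_\tau$ with $\tau=(nS)^{-1/3}/5$. Part (1) applies with $\Delta=2\tau$ and bounds the distance by $1/2$. Now use (ec.13). □

*Proof of Theorem 4.* For the lower bound, take two densities that are constant on $[\ell-1,\ell]$ and on $(\ell,\ell+1]$, vanish elsewhere, and have $F(\ell)=p\pm\Delta$. Their log-likelihood ratio is $O(\Delta)$. A valid test separates them by at least $1/3$ in total variation. Pinsker's inequality gives $n\ge\Delta^{-2}/C$, and (3) gives $nS\ge\Delta^{-3}/C$.

For the upper bound we may assume $S\le1/\Delta$. Convert each sample into a sign that equals $+1$ with conditional probability $(1+1_{\{L_i\le\ell\}}-p)/2$. Its mean is $F(\ell)-p$.

For an integer $R\ge1$, an *$R$-amplifier* reads $R^2$ independent signs of mean $b$. It runs their random walk from $0$, with absorption at $\pm R$, and outputs a sign whose conditional mean is the final position divided by $R$. The output mean $\psi(b)$ is odd in $b$, and it is nondecreasing by monotone coupling.

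Let $N$ be the absorption time. Wald's identity gives $\psi(b)=bE\min(N,R^2)/R$. For $0\le b\le1/R$ and $i\le R^2/8$, Kolmogorov's inequality gives $P(N>i)\ge41/49$. Hence
$$\psi(b)\ge\tfrac1{10}\min(Rb,1)\qquad(b\ge0).$$

Start with an amplifier of size $R_1=\lfloor S/1000\rfloor$. It uses $R_1^2$ samples and $2R_1+1$ states. Compose it with $k=\lceil2/\gamma\rceil$ further amplifiers of size
$$R=\lceil10(R_1\Delta)^{-1/k}\rceil\le11\sqrt S .$$
The final mean has the correct sign and absolute value at least $1/10$.

To supply one sign to an outer amplifier, give each of its $2R+1$ positions a separate block in which to run the inner algorithm, as in Lemma 1. During that block the clock identifies the outer position. Each layer thus adds at most $2(2R+1)$ states and multiplies the number of samples by at most $3R^3$.

For small $\Delta$, the composition uses at most $3R_1$ states and
$$R_1^2(3R^3)^k\le\frac{C}{S\Delta^3}$$
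samples. The majority of 301 independent repetitions has error probability below $1/3$ by Chebyshev's inequality, and it uses at most $302\cdot3R_1\le S$ states. □
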